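\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Y}{\mathcal Y}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\sR}{\mathsf R}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\1}{\mathbf 1}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\Sym}{\operatorname{Sym}}

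\title[Free assessments and metric entropy]{Free assessments and metric entropy for $k$-increasing quasi-copulas in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many independent assessments a $k$-increasing $n$-variate function can accommodate when $n$ is large. For fixed $k\ge2$ and $0<\varepsilon<1/2$, and for all large $n$, we construct $2^{cn}$ points, with $c=c(k,\varepsilon)>0$, at which arbitrary values in $[\varepsilon,1-\varepsilon]$ are attained by a $k$-increasing quasi-copula. All interval assessments in this range at these points therefore extend to a $k$-coherent pair. Conversely, at fixed precision and for $2\le k\le n$, both the number of independent assessments and the uniform metric entropy of the $k$-increasing quasi-copulas are at most $n^{O(1)}2^{O((n/k)\log k)}$. Hence, at any fixed precision below $1/2$, these quantities are subexponential in $n$ if and only if $k=k(n)\ge 2$ tends to infinity. The lower bound uses known coboundary expanders of bounded degree.
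\end{abstract}

\maketitle

\section{Introduction and motivation}\label{se:intro}

In the theory of imprecise probability, consistency conditions serve two purposes. They exclude unreasonable assessments, and they allow us to draw conclusions about quantities which have not been assessed \cite{Wal91}. For bounds on multivariate distribution functions and copulas, the basic conditions of avoidance of sure loss and coherence were investigated in \cite{PVMM16,OS20,OS22}.

Klement, Kokol Bukov\v sek, Moj\v skerc, Omladi\v c, Saminger-Platz and Stopar \cite{KKMOSS} introduced a scale of such conditions, called $k$-avoidance of sure loss and $k$-coherence. Here the precise models are the $k$-increasing $n$-variate functions. With uniform marginals these are the $k$-increasing quasi-copulas of \cite{AMD17}, which range from supermodular quasi-copulas ($k=2$) to copulas ($k=n$). In \cite{KKMOSS} both conditions are characterized by inequalities indexed by finite unions of $k$-boxes, for semicopulas and for standardized functions with a restriction on their discontinuities.

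This characterization leaves open how restrictive the conditions are. At how many points can values be chosen independently before one of the inequalities interferes? How many bits are needed to specify a precise model up to a given error? At the top of the scale the answers are classical. Lower orthants have Vapnik--Chervonenkis dimension $n$, so at fixed precision a distribution function is uniformly approximated by one with $O(n)$ atoms \cite{VC71}, and both quantities are polynomial in $n$. Coverage functions likewise have short approximate descriptions \cite{BDFKNR}.

The bottom of the scale behaves differently. Balcan and Harvey \cite{BH18} constructed matroids in which the ranks of superpolynomially many sets can be made large or small independently. This is the case $k=2$ of the phenomenon studied here, and it is the closest earlier work. It was used in \cite{DDSSS} to separate submodular functions from coverage functions; see also \cite{BK18} for submodular functions which need not be monotone. These results concern differences of order two. The intermediate orders, which for set functions go back to Choquet \cite{Cho54} (see also \cite{BGILS}), impose sign conditions on higher differences, and matroid rank functions need not satisfy them. The entropy estimates for monotone functions and distribution functions in \cite{GW07,BGL07} concern another regime, in which the dimension is fixed and the error tends to zero.

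We determine where on the scale exponential behaviour ends. For \emph{every fixed} $k\ge2$ and large $n$, there are exponentially many points at which values can be prescribed independently, over almost the whole unit interval. This remains true when all margins up to a dimension proportional to $n$ are fixed to be suitable copulas. In contrast, as soon as $k$ tends to infinity with $n$, however slowly, the number of such points and the metric entropy at fixed precision are subexponential. We also deduce that alternating set functions of any fixed order $k\ge 2$ have no descriptions of subexponential length, even up to a constant factor.

The main step is a gluing construction. It combines the probability models attached to the words of an error-correcting code into one function whose differences up to order $k$ have the right signs. The choice between the models is governed by a cost function of the type used in \cite{BH18}, and the errors caused by changing the model are absorbed by a correction term with several scales. The construction works on sets that are nearly covered by a few words. To cut off all other sets we use expander codes \cite{Tan81,SS96}, distance amplification \cite{ABNNR}, views on balls as in \cite{Din07}, and the passage from local lists to global strings by coboundary expansion \cite{GK23,BM24,DD24}. Apart from standard facts, the only result used without proof is the existence of the expanders of \cite{KO18,KOW25}, stated in Theorem~\ref{th:KOW}.

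Section~\ref{se:prel} collects definitions and basic properties, and the main results are stated in Section~\ref{se:main}. The gluing construction is carried out in Section~\ref{se:F}, the code is built in Section~\ref{se:code}, and in Section~\ref{se:ext} we pass to the unit cube. Section~\ref{se:upper} contains the argument for the upper bound. The proofs of the main results are completed in Section~\ref{se:proofs}, and Section~\ref{se:coh} gives consequences for coherence and for capacities.

\section{Notions and basic properties}\label{se:prel}

\subsection{On $k$-increasing functions and free sets}

We write $\II=[0,1]$, $[n]=\{1,\dots,n\}$ and $\1=(1,\dots,1)$. Logarithms are to base $2$. A \emph{$k$-box} is a product of $n$ closed subintervals of $\II$, exactly $k$ of which are nondegenerate. Its volume with respect to $C\colon\II^n\to\II$ is the iterated difference of $C$ along these $k$ intervals, and $C$ is \emph{$k$-increasing} if all such volumes are nonnegative.

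The function $C$ is \emph{standardized} if it is $1$-increasing, $C(\1)=1$, and $C(\x)=0$ whenever some $x_i=0$. It is a \emph{quasi-copula} if, in addition, it has uniform marginals and is $1$-Lipschitz in each variable. The set of $k$-increasing $n$-variate quasi-copulas is denoted by $\Q_{n,k}$. A \emph{margin} is obtained by setting some of the variables equal to $1$.

Following \cite{KKMOSS}, a pair $A\le B$ of standardized functions \emph{$k$-avoids sure loss} if some $k$-increasing $C$ satisfies $A\le C\le B$. The pair is \emph{$k$-coherent} if $A$ and $B$ are the pointwise infimum and supremum of all such $C$.

\begin{definition}
A finite set $E\subseteq\II^n$ is \emph{$(k,\varepsilon)$-free} if one can attach a closed interval of length $\varepsilon$ to each of its points so that every choice of values from these intervals is attained by a $k$-increasing standardized function. The supremum of the sizes of $(k,\varepsilon)$-free sets is denoted by $\fr(n,k,\varepsilon)$.

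The \emph{metric entropy} $\ent(n,k,\varepsilon)$ is the logarithm of the least number of closed balls of radius $\varepsilon$ in the uniform norm that cover $\Q_{n,k}$.
\end{definition}

Since the class of functions is convex, $\fr(n,k,\varepsilon)$ is its fat-shattering dimension \cite{KS94} at margin $\varepsilon/2$.

For $\ba\in\II^n$ put $\nabla_{\ba}C(\x)=C(\x)-C(\x\wedge\ba)$. The following fact is standard.

\begin{lemma}\label{le:choquet}
If $C$ is standardized and $k$-increasing, then $\nabla_{\ba^1}\cdots\nabla_{\ba^j}C\ge0$ for all $j\le k$ and $\ba^1,\dots,\ba^j\in\II^n$.
\end{lemma}

\begin{proof}
A $j$-box with a degenerate side $\{0\}$ has volume zero. In any other $j$-box we may replace $k-j$ degenerate sides $\{x_i\}$ by $[0,x_i]$ without changing the volume. So $C$ is $j$-increasing for every $j\le k$.

The operators $C\mapsto C(\,\cdot\wedge\ba)$ commute and preserve nonnegativity. By lowering one coordinate at a time, we may therefore assume that each $\ba^l$ has just one coordinate different from $1$. If this is the same coordinate for $\ba$ and $\ba'$, then $\nabla_{\ba}\nabla_{\ba'}=\nabla_{\ba\vee\ba'}$. A product of such operators in distinct coordinates gives either zero or the volume of a box of dimension at most $j$.
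\end{proof}

\subsection{On $k$-positive set functions}

Let $\PP$ be a family of subsets of a finite set, closed under taking subsets. For $f\colon\PP\to\RR$ and disjoint sets $P,T$ with $P\cup T\in\PP$, put
\[
D_Tf(P)=\sum_{U\subseteq T}(-1)^{|U|}f(P\cup U).
\]

\begin{definition}
The function $f$ is \emph{$k$-positive} if $D_Tf(P)\ge0$ for all such $P,T$ with $0\le|T|\le k$.
\end{definition}

The basic example is the \emph{void function} $f(P)=\Pr(\sR\cap P=\emptyset)$ of a random set $\sR$. It is $k$-positive for every $k$, because
\begin{equation}\label{eq:void}
D_Tf(P)=\Pr(T\subseteq\sR,\ \sR\cap P=\emptyset).
\end{equation}
Induction on $|T|$ gives the Leibniz formula
\begin{equation}\label{eq:leibniz}
D_T(fg)(P)=\sum_{U\subseteq T}D_Uf(P)\,D_{T\setminus U}g(P\cup U).
\end{equation}

\begin{lemma}\label{le:closure}
Products of $k$-positive functions are $k$-positive. If $f$ is $k$-positive on $\PP$ and $\sigma$ is a map of the form $\sigma(S)=\bigcup_{\omega\in S}\sigma(\omega)$, then $f\circ\sigma$ is $k$-positive on $\{S\mid\sigma(S)\in\PP\}$.
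\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:leibniz}. For the second, add the points of each $\sigma(\omega)$ one at a time. The operator $f\mapsto f-f(\,\cdot\cup\{i\})$ is idempotent, so a difference of order $j$ of $f\circ\sigma$ is a sum of differences of $f$ of order at most $j$.
\end{proof}

\section{Main theorems}\label{se:main}

We now state the main results, which are proved in Section~\ref{se:proofs}. The first one concerns a fixed order $k$.

\begin{theorem}\label{th:lower}
Fix an integer $k\ge2$ and $0<\varepsilon<1/2$. There is $c=c(k,\varepsilon)>0$ such that, for every sufficiently large $n$, some finite set $E\subseteq\II^n$ with $|E|\ge2^{cn}$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] For every $v\colon E\to[\varepsilon,1-\varepsilon]$ there is $Q_v\in\Q_{n,k}$ with $Q_v=v$ on $E$.
\item[\textup{(ii)}] The functions $Q_v$ can be chosen so that their margins of dimension at most $cn$ are copulas and do not depend on $v$.
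\end{itemize}
\end{theorem}

The second result is uniform in $k$.

\begin{theorem}\label{th:upper}
For every $0<\varepsilon<1$ there is $K=K(\varepsilon)$ such that, for all $2\le k\le n$,
\[
\max\{\fr(n,k,\varepsilon),\ \ent(n,k,\varepsilon)\}\le n^K\,2^{K(n/k)\log k}.
\]
\end{theorem}

Together they yield the following characterization.

\begin{theorem}\label{th:dichotomy}
Fix $0<\varepsilon<1/2$ and let $(k_n)$ be a sequence of integers with $2\le k_n\le n$. Then the following statements are equivalent:
\begin{itemize}
\item[\textup{(i)}] $k_n\to\infty$;
\item[\textup{(ii)}] $\fr(n,k_n,\varepsilon)\le2^{o(n)}$;
\item[\textup{(iii)}] $\ent(n,k_n,\varepsilon)\le2^{o(n)}$.
\end{itemize}
If $(k_n)$ is bounded, both quantities are $2^{\Theta(n)}$.
\end{theorem}

\section{Construction of $F$ on a code and discussion of its properties}\label{se:F}

\begin{definition}
Let $m,M$ be positive integers and $0<\eta<1$. An \emph{$(m,M,\eta)$-code} on a finite set $X$ is a family $\Y$ of $m$-element subsets of $X$, called \emph{words}, any two of which share at most $\eta m/M^2$ points. For $J\subseteq\Y$ we write $\ov J$ for the union of the words in $J$. A family $J_0$ of at most $M$ words \emph{explains} a set $P\subseteq X$ if $|P\setminus\ov{J_0}|\le\eta m$. The family of all sets which can be explained is denoted by $\PP(\Y)$.
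\end{definition}

The family $\PP(\Y)$ is closed under taking subsets. If $J_0$ explains $P$ and $O$ is the set of points lying in at least two words of $J_0$, then
\begin{equation}\label{eq:basic}
|O|\le\eta m\qquad\text{and}\qquad |P\cap y|\le2\eta m\quad\text{for all }y\in\Y\setminus J_0.
\end{equation}
The aim of this section is the following result.

\begin{proposition}\label{pr:F}
For $k\ge2$, $M\ge1$ and $0<\varepsilon<1$ there is $0<\eta<1$ with the following property. If $\Y$ is an $(m,M,\eta)$-code with $m\ge2k/\eta$, then for every $\K\subseteq\Y$ there is a $k$-positive function $F$ on $\PP(\Y)$ such that
\begin{itemize}
\item[\textup{(i)}] $F(y)\le2\varepsilon$ for $y\in\K$, and $F(y)\ge1-\varepsilon$ for $y\in\Y\setminus\K$;
\item[\textup{(ii)}] $F(P)=1-\varepsilon+\varepsilon\theta^{|P|}$ for $|P|\le\eta m$, where $0<\theta<1$ does not depend on $\K$.
\end{itemize}
\end{proposition}

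We shall put $F=(1-\varepsilon)G+\varepsilon H$, where $G$ carries the prescribed values and $H$ corrects the signs of the differences. We use parameters $\lambda\ge4$ and $\eta\le\lambda^{-k}$, to be chosen at the end, and assume $m\ge2k/\eta$. Throughout this section, the constants implied by $\lesssim$ and $\gtrsim$ \emph{depend only on $k$ and $M$}.

\subsection{Constructing the correction term}

Fix a smooth nondecreasing function $w\colon\RR\to\II$ with $w(t)=0$ for $t\le2$ and $w(t)=1$ for $t\ge3$. For $y\in J\subseteq\Y$ let $y^J=y\setminus\ov{J\setminus\{y\}}$ be the private part of $y$. For $1\le\rho\le1/\eta$ and $0<\delta<1$ define
\[
W_J(P)=\prod_{y\in J}w\Bigl(\frac{\rho|P\cap y^J|}{m}\Bigr),\qquad
V_J(P)=\Bigl(1-\frac\rho m\Bigr)^{|P\setminus\ov J|},\qquad
H_\rho=\sum_{J\subseteq\Y}\delta^{|J|}W_JV_J.
\]
If $|P|\le\eta m$, only $J=\emptyset$ contributes, and $H_\rho(P)=(1-\rho/m)^{|P|}$. The next lemma shows that this rapid decay stops along words, while it continues outside them.

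\begin{lemma}\label{le:H}
For a suitable $\delta=\delta(k,M)$ the function $H_\rho$ is $k$-positive on $\PP(\Y)$. Moreover, let $P,T$ be disjoint, $|T|\le k$, and let $J_0$ explain $P\cup T$. Then for every $J\subseteq J_0$ with $T\cap\ov J=\emptyset$,
\begin{equation}\label{eq:Hlower}
D_TH_\rho(P)\gtrsim\Bigl(\frac\rho m\Bigr)^{|T|}\exp\Bigl(-\frac{2\rho|P\setminus\ov J|}{m}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, only families $J\subseteq J_0$ contribute on subsets of $P\cup T$. The difference $D_TV_J(P)$ equals $(\rho/m)^{|T|}V_J(P)$ if $T\cap\ov J=\emptyset$, and it is zero otherwise. Also $1-\rho/m\ge\exp(-2\rho/m)$, since $\rho/m\le1/2$.

Expand $D_T(W_JV_J)(P)$ by \eqref{eq:leibniz} and consider a nonzero term with $U\ne\emptyset$. Then $U=T\cap\ov J$, and every point of $U$ lies in some private part $y^J$. Let $I\ne\emptyset$ consist of the words of $J$ that meet $U$. Then $T$ is disjoint from $\ov{J\setminus I}$. The private parts are pairwise disjoint, and they grow when words are removed from $J$. Hence
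\[
|D_UW_J(P)|\lesssim(\rho/m)^{|U|}\,W_{J\setminus I}(P).
\]
For $y\in I$ we have $|P\cap y^J|<3m/\rho$, since otherwise the corresponding factor of $W_J$ is constant on the supersets of $P$. By \eqref{eq:basic},
\[
|P\setminus\ov{J\setminus I}|\le|P\setminus\ov J|+(3M+1)m/\rho,
\]
and so $V_J(P\cup U)=V_J(P)\lesssim V_{J\setminus I}(P)$. The term under consideration therefore contributes to $D_TH_\rho(P)$ an amount of absolute value
\[
\lesssim\delta\cdot\delta^{|J\setminus I|}W_{J\setminus I}(P)\,D_TV_{J\setminus I}(P).
\]
There are at most $2^M$ such terms. For small $\delta$ we obtain
\[
D_TH_\rho(P)\ge\frac12\sum_{J\subseteq J_0}\delta^{|J|}W_J(P)\,D_TV_J(P)\ge0.
\]

To prove \eqref{eq:Hlower}, remove from $J$ all words with $|P\cap y|<4m/\rho$. This increases $|P\setminus\ov J|$ by at most $4Mm/\rho$. The remaining family has $W_J(P)=1$ by \eqref{eq:basic}, and its term in the last sum gives the estimate.
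\end{proof}

We fix this $\delta$ and define the $k$-positive function
\begin{equation}\label{eq:H}
H=H_1\cdot H_{1/\eta}\cdot\prod_{t=1}^kH_{\lambda^t/4}.
\end{equation}
Since $H(\emptyset)=1$, we have $0\le H\le1$.

\subsection{Constructing the main term}

We first select a random family of words for each set $P$. Let $\xi_J$, $J\subseteq\Y$, be independent random variables with a fixed smooth density supported in $\II$, and put
\[
\kappa_J(P)=4|J|+\frac{|P\setminus\ov J|}{\eta m}.
\]
Let $\pi_J(P)$ be the probability that $J$ minimizes $\kappa_J(P)+\xi_J$. Then $\sum_J\pi_J=1$.

Next we attach a probability model to each $J$. Let $Z_1,\dots,Z_k$ be random subsets of $X$ such that each point belongs to $Z_t$ with probability $\lambda^t/m$, all these events being independent. Define recursively
\begin{equation}\label{eq:process}
I_1^J=\K\cap J,\qquad \sR_t^J=Z_t\cap\ov{I_t^J},\qquad
I_{t+1}^J=\{y\in J\setminus I_t^J\mid y\cap\sR_t^J\ne\emptyset\}.
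\end{equation}
Let $G_J$ be the void function of $\sR^J=\sR_1^J\cup\dots\cup\sR_k^J$, and put
\[
G=\sum_{J\subseteq\Y}\pi_JG_J.
\]
The first step of \eqref{eq:process} produces the prescribed values. The later steps deal with the points at which words overlap: when such a point is selected, the other words through it are sampled at a rate that is larger by the factor $\lambda$.

\subsection{On the $k$-positivity of $F$}

Fix disjoint sets $P,T$ with $|T|\le k$, and a family $J_0$ explaining $P\cup T$. Put
\[
J_1=\{y\in J_0\mid|P\cap y|\ge7\eta m\},\qquad \J=\{J\mid J_1\subseteq J\subseteq J_0\}.
\]
Then
\begin{equation}\label{eq:rest}
|P\setminus\ov{J_1}|\le8M\eta m.
\end{equation}

\begin{lemma}\label{le:pi}
On the sets between $P$ and $P\cup T$ we have $\pi_J=0$ unless $J\in\J$. For $U\subseteq T$ we have $|D_U\pi_J(P)|\lesssim(\eta m)^{-|U|}$, and $D_U\pi_J(P)=0$ if $U$ meets $\ov{J_1}$.
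\end{lemma}

\begin{proof}
By \eqref{eq:basic}, removing from $J$ a word outside $J_0$ lowers $\kappa_J$ by at least $2$. If $J\subseteq J_0$, adding a missing word of $J_1$ also lowers $\kappa_J$ by at least $2$. Thus the minimizer belongs to $\J$.

Consequently, on these sets $\pi_J$ is a function of the vector $(\kappa_I)_{I\in\J}$. This function is the convolution of an indicator function with a smooth product density in dimension at most $2^M$, so its derivatives up to order $k$ are $\lesssim1$. Adding a given point changes each $\kappa_I$ by a fixed amount, either $0$ or $1/(\eta m)$. For $I\in\J$ and a point of $\ov{J_1}$ the change is zero.
\end{proof}

We have $D_TG_J\ge0$, and $\sum_JD_U\pi_J=0$ for $U\ne\emptyset$. Hence \eqref{eq:leibniz} and Lemma~\ref{le:pi} give
\begin{equation}\label{eq:Gerror}
-D_TG(P)\lesssim\sum_{\emptyset\ne U\subseteq T\setminus\ov{J_1}}\ \sum_{J\in\J}
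(\eta m)^{-|U|}\,\bigl|D_{T\setminus U}(G_J-G_{J_1})(P\cup U)\bigr|.
\end{equation}
Fix $U$ and $J$ as in this sum. Write $T'=T\setminus U$ and $P'=P\cup U$, and note that $|T'|\le k-1$. For a map $s\colon T'\to[k]$ define
\[
T_t=s^{-1}(t),\qquad I_1=\K,\qquad I_{t+1}=\{y\in\Y\setminus I_t\mid y\cap T_t\ne\emptyset\}.
\]
Call $s$ \emph{$J$-admissible} if $T_t\subseteq\ov{I_t\cap J}$ for all $t\in[k]$. Call it \emph{critical} if it is $J$-admissible but not $J_1$-admissible. Finally, put
\[
\alpha_t=\frac{|P\cap\ov{I_t\cap J_1}|}{m},\qquad
\mu(s)=\exp\Bigl(-\sum_{t=1}^k\lambda^t\alpha_t\Bigr)\prod_{i\in T'}\frac{\lambda^{s(i)}}m.
\]

\begin{lemma}\label{le:difference}
We have
\[
\bigl|D_{T'}(G_J-G_{J_1})(P')\bigr|\lesssim\eta\lambda^{k^2}m^{-|T'|}+\sum_{s\ \mathrm{critical}}\mu(s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:void}, we have to compare the probabilities of the events
\[
\mathcal A_J=\{T'\subseteq\sR^J,\ \sR^J\cap P'=\emptyset\}
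\]
and $\mathcal A_{J_1}$. Both imply that $T'$ is contained in $Z=Z_1\cup\dots\cup Z_k$. Put
\[
N=\bigl(O\cup(P'\cap\ov{J_0\setminus J_1})\bigr)\setminus T',
\]
so that $|N|+k\lesssim\eta m$. Let $\mathcal E_s$ be the event that $Z\cap N=\emptyset$ and that every $i\in T'$ belongs to $Z_{s(i)}$ and to no other $Z_t$. If $T'\subseteq Z$ but no $\mathcal E_s$ occurs, then $Z$ meets $N$ or a point of $T'$ is sampled twice. The probability of this is at most
\[
(|N|+k)(k\lambda^k/m)^{|T'|+1}\lesssim\eta\lambda^{k^2}m^{-|T'|}.
\]

Now assume that $\mathcal E_s$ occurs. Then $T'\subseteq\sR^J$ if and only if $T_t\subseteq\ov{I_t^J}$ for all $t$. A word of $J\setminus I_t^J$ can meet $\sR_t^J$ only in $O\cap Z_t$, which is contained in $T_t$. Therefore the conditions $I_t^J=I_t\cap J$ and $T_t\subseteq\ov{I_t^J}$ together imply $I_{t+1}^J=I_{t+1}\cap J$. By induction on $t$, we have $T'\subseteq\sR^J$ if and only if $s$ is $J$-admissible, and in this case $I_t^J=I_t\cap J$ for all $t$. The same holds for $J_1$.

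If $s$ is not $J$-admissible, neither $\mathcal A_J$ nor $\mathcal A_{J_1}$ occurs. If $s$ is $J_1$-admissible, it is also $J$-admissible, and $\sR^J\cap P'=\sR^{J_1}\cap P'$ because $Z$ misses $P'\cap\ov{J_0\setminus J_1}$. The two events can thus differ on $\mathcal E_s$ only if $s$ is critical, and then only $\mathcal A_J$ can occur. This requires that $i\in Z_{s(i)}$ for all $i\in T'$ and that each $Z_t$ misses $P\cap\ov{I_t\cap J_1}$. By independence, the probability of this is at most $\mu(s)$.
\end{proof}

\begin{lemma}\label{le:dominate}
We have $D_TH(P)\gtrsim(\eta m)^{-|U|}m^{-|T'|}$. For every critical $s$ we also have
\[
D_TH(P)\gtrsim\lambda\,(\eta m)^{-|U|}\mu(s).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:leibniz}, $D_TH(P)$ is a sum of nonnegative terms, one for each assignment of the points of $T$ to the factors in \eqref{eq:H}. We select one term and apply \eqref{eq:Hlower} to each factor. The factors are evaluated at sets between $P$ and $P\cup T$, which affects only the constants because $\rho k/m\le1$.

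In both cases we assign $U$ to $H_{1/\eta}$ and use the family $J_1$ there. By \eqref{eq:rest}, this factor is $\gtrsim(\eta m)^{-|U|}$. In $H_1$ we use the empty family and the bound $|P|\le(M+1)m$. For the first estimate, assign $T'$ to $H_1$ and use $J_1$ in all remaining factors.

Now let $s$ be critical. If $t\ge2$ and $T_t\ne\emptyset$, then $I_t\ne\emptyset$ and hence $T_{t-1}\ne\emptyset$. So all values of $s$ are at most $|T'|\le k-1$. In the factor $H_{\lambda^t/4}$ we use the family
\[
J^{(t)}=J_1\setminus(I_t\cup\dots\cup I_k).
\]
By \eqref{eq:rest}, $|P\setminus\ov{J^{(t)}}|\le8M\eta m+m(\alpha_t+\dots+\alpha_k)$. Since $\lambda^k\eta\le1$ and $\lambda+\dots+\lambda^t\le2\lambda^t$, the product of the exponential terms in \eqref{eq:Hlower} is $\gtrsim\exp(-\sum_t\lambda^t\alpha_t)$.

Every word through a point $i\in T_t$ belongs to $I_t\cup I_{t+1}$. Hence $i\notin\ov{J^{(t)}}$, and we may assign $i$ to $H_{\lambda^t/4}$. We do so with one exception. As $s$ is not $J_1$-admissible, there are $t$ and $i^*\in T_t\setminus\ov{I_t\cap J_1}$. Every word of $J_1$ through $i^*$ belongs to $I_{t+1}$, so $i^*\notin\ov{J^{(t+1)}}$. We assign $i^*$ to $H_{\lambda^{t+1}/4}$, which gives the additional factor $\lambda$.
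\end{proof}

\begin{proof}[Proof of Proposition~\textup{\ref{pr:F}}]
By \eqref{eq:Gerror} and Lemmas~\ref{le:difference} and~\ref{le:dominate}, there is $K=K(k,M)$ such that
\[
D_TG(P)\ge-K\bigl(\eta\lambda^{k^2}+\lambda^{-1}\bigr)D_TH(P)
\]
for all $P,T$ under consideration. Choose first $\lambda$ large and then $\eta$ small, so that $e^{-\lambda}\le\varepsilon$ and $K(\eta\lambda^{k^2}+\lambda^{-1})\le\varepsilon$. Then $F=(1-\varepsilon)G+\varepsilon H$ is $k$-positive.

For a word $P=y$ we may take $J_0=J_1=\{y\}$, so $G(y)=G_{\{y\}}(y)$ by Lemma~\ref{le:pi}. This equals $(1-\lambda/m)^m\le\varepsilon$ if $y\in\K$, and $1$ otherwise, which proves (i). If $|P|\le\eta m$, we may take $J_0=\emptyset$. Then $G(P)=1$ and $H(P)=\theta^{|P|}$, where $\theta$ is the product of the numbers $1-\rho/m$ over the factors in \eqref{eq:H}. This proves (ii).
\end{proof}

\section{Construction of the code and discussion of its properties}\label{se:code}

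The function $F$ is defined only on $\PP(\Y)$. We now encode the words in such a way that a simple count guarantees membership in this family.

\begin{proposition}\label{pr:code}
Let $L$ be a positive integer, $M=2L$, and $0<\eta<1$. There are a constant $b$ and a sequence of integers $m$, tending to infinity with bounded ratios of consecutive terms, for which the following objects exist: an $(m,M,\eta)$-code $\Y$ on a set $X$, a set $\Omega$ with $|\Omega|\le bm$, a map $\tau\colon\Omega\to X$, and sets $\sigma(\omega)$, $\omega\in\Omega$, of size at most $b$. With $\sigma(S)=\bigcup_{\omega\in S}\sigma(\omega)$, they satisfy:
\begin{itemize}
\item[\textup{(i)}] for at least $2^m$ words $y$ there is $S_y\subseteq\Omega$ with $\tau(S_y)=y$ and $|\sigma(S_y)|=m$;
\item[\textup{(ii)}] if $S\subseteq\Omega$ and $|\sigma(S)|\le Lm$, then $\tau(S)\in\PP(\Y)$.
\end{itemize}
\end{proposition}

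\subsection{Constructing a code on an expander}

We use the following result of Kaufman and Oppenheim \cite{KO18} and of Kaufman, Oppenheim and Weinberger \cite{KOW25}.

\begin{theorem}[\cite{KO18,KOW25}]\label{th:KOW}
For every $M$ there are $\beta>0$ and a sequence of graphs of uniformly bounded degree, whose numbers of vertices tend to infinity with bounded ratios of consecutive terms, such that each graph $\Gamma$ of the sequence, with vertex set $V$, has the following properties.
\begin{itemize}
\item[\textup{(a)}] At least $\beta|V'|$ edges leave every set $V'\subseteq V$ with $|V'|\le|V|/2$.
\item[\textup{(b)}] Let $\varphi$ map the oriented edges to the symmetric group $\Sym(M)$, with $\varphi(w,v)=\varphi(v,w)^{-1}$. If $\varphi(u,v)\varphi(v,w)=\varphi(u,w)$ holds on all but $t$ triangles, then there is $g\colon V\to\Sym(M)$ such that $g(v)\varphi(v,w)=g(w)$ on all but at most $t/\beta$ edges.
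\end{itemize}
\end{theorem}

The graphs are the $1$-skeleta of the Kaufman--Oppenheim coset complexes, in a fixed dimension at least three and for a sufficiently large prime. Their sizes grow geometrically. Property (a) follows from their spectral expansion, and (b) is their coboundary expansion with coefficients in $\Sym(M)$, proved in \cite{KOW25}. The sources count faces with weights. As the degrees are bounded, removing the weights changes only $\beta$.

Fix such a graph, put $m=|V|$, and let $B(v,j)$ be the ball of radius $j$ about $v$. By (a), if a function on $V$ takes different values at the ends of at most $t$ edges, then its level sets of size at most $m/2$ contain at most $2t/\beta$ vertices altogether. Thus, for $t<\beta m/4$,
\begin{equation}\label{eq:majority}
\text{the function is constant outside a set of at most $2t/\beta<m/2$ vertices.}
\end{equation}

Let $d_0$ bound the degrees. Add loops so that the adjacency matrix has row sums $4d_0$. By (a) and Cheeger's inequality (see \cite{HLW06}), there is $r_1\ge 1$, independent of $m$, such that the $r_1$-th power of this matrix has row sums $\Delta=(4d_0)^{r_1}$ and nontrivial eigenvalues in $[0,\Delta/8]$. We regard this power as a directed multigraph. Every vertex has $\Delta$ outgoing and $\Delta$ incoming arcs, which we order arbitrarily, and the ends of an arc are at distance at most $r_1$ in $\Gamma$.

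Let $\Sigma$ be a Reed--Solomon code of length $\Delta$ and dimension $3\Delta/4$ over a fixed finite field. Its nonzero elements have more than $\Delta/4$ nonzero entries. A \emph{string} $x\in\Sigma^V$ labels the arcs leaving $v$ by the entries of $x(v)$. It \emph{violates} $v$ if the labels of the arcs entering $v$ do not form an element of $\Sigma$. This depends only on the restriction of $x$ to $B(v,r_1)$. The strings which violate no vertex form a linear space $\mathcal C$ of dimension at least $3\Delta m/4-\Delta m/4$, so $|\mathcal C|\ge2^m$. The next lemma is the usual distance argument for expander codes.

\begin{lemma}\label{le:gap}
Let $\gamma\ge0$. If a string violates at most $\gamma m$ vertices, then its support has size at most $16\gamma m$ or at least $m/64$.
\end{lemma}

\begin{proof}
Let $V_1$ be the support, let $V_2$ be the set of nonviolated vertices with a nonzero incoming label, and put $a=\max\{|V_1|,|V_2|\}/m$. At least $a\Delta m/4$ arcs have a nonzero label. Each of them leads from $V_1$ to $V_2$ or to a violated vertex. The expander mixing lemma \cite{HLW06} gives $a/4\le a^2+a/8+\gamma$. If $a\le1/16$, then $a\le16\gamma$. Otherwise $\Delta|V_1|\ge a\Delta m/4$ yields $|V_1|\ge m/64$.
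\end{proof}

\subsection{From local lists to global strings}

By (a) there is $r\ge r_1$, independent of $m$, such that the $r$-neighbourhood of any set of at least $m/64$ vertices misses at most $\eta m/M^2$ vertices. Let $\gamma>0$ be small and put $R=r+2\lceil L/\gamma\rceil$. In this subsection the constants in $O(\cdot)$ depend on $L$ and $\eta$, but not on $\gamma$, $R$ or $m$. Define
\[
\Omega=\{(v,x|_{B(v,2R)})\mid v\in V,\ x\in\mathcal C\},\qquad
X=\{(v,a)\mid v\in V,\ a\in\Sigma^{B(v,r)}\},
\]
and, for $(v,a)\in\Omega$,
\[
\tau(v,a)=(v,a|_{B(v,r)}),\qquad
\sigma(v,a)=\{(w,a|_{B(w,R)})\mid w\in B(v,R)\}.
\]

\begin{lemma}\label{le:lists}
There is $K=K(L,\eta)$ such that the following holds for all sufficiently small $\gamma$. If $|\sigma(S)|\le Lm$, then there are strings $x^1,\dots,x^\ell$, with $0\le\ell\le M$, and a set $V'$ of at most $K\gamma m$ vertices such that, for $v\notin V'$, none of these strings violates $v$, and every $a$ with $(v,a)\in S$ agrees with one of them on $B(v,r)$.
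\end{lemma}

\begin{proof}
For $0\le j\le R$ consider the lists
\[
\Lambda_j(v)=\{a|_{B(v,j)}\mid(w,a)\in S\text{ for some }w\in B(v,j)\}.
\]
We have $\sum_v|\Lambda_R(v)|=|\sigma(S)|\le Lm$. If $j<R$ and $w\in B(v,1)$, every element of $\Lambda_j(w)$ is the restriction of an element of $\Lambda_{j+1}(v)$. In particular, $|\Lambda_j(v)|$ is nondecreasing in $j$. Hence there is $j$ with $r<j<R$ and
\[
\sum_{v\in V}\bigl(|\Lambda_{j+1}(v)|-|\Lambda_{j-1}(v)|\bigr)\le\gamma m.
\]
Call $v$ \emph{stable} if its summand is zero. All but at most $\gamma m$ vertices are stable. If $v$ is stable and $w\in B(v,1)$, comparison of cardinalities shows that restriction defines bijections
\[
\Lambda_{j+1}(v)\longrightarrow\Lambda_j(w)\longrightarrow\Lambda_{j-1}(v).
\]

Call two partial strings \emph{compatible} if they agree on their common domain. For stable $v$ and $w,w'\in B(v,1)$, it follows that elements of $\Lambda_j(w)$ and $\Lambda_j(w')$ are compatible exactly when they come from the same element of $\Lambda_{j+1}(v)$. Thus compatibility is a bijection between the lists $\Lambda_j$ at the ends of each edge with a stable end. These bijections compose consistently on each triangle with a stable vertex.

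By \eqref{eq:majority}, there is $\ell$ such that all but $O(\gamma m)$ vertices are stable and satisfy $|\Lambda_j(v)|=\ell$. Call these vertices \emph{good}. For small $\gamma$ they form a majority, so $\ell\le2L=M$. Identify the list at each good vertex with $[\ell]$. On an edge between good vertices, let $\varphi(v,w)\in\Sym(M)$ be the bijection from $\Lambda_j(w)$ to $\Lambda_j(v)$, extended by the identity outside $[\ell]$. On all other edges let $\varphi$ be the identity. The triangle condition fails on $O(\gamma m)$ triangles.

Take $g$ from Theorem~\ref{th:KOW}(b) and give the element $t$ of the list at a good vertex $v$ the label $g(v)(t)$. On all but $O(\gamma m)$ edges, both ends are good and compatible elements have equal labels. By \eqref{eq:majority}, the set of labels $g(v)([\ell])$ is the same at all but $O(\gamma m)$ vertices. After renaming the labels, we obtain a set $V_0$ of $O(\gamma m)$ vertices and enumerations
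\[
\Lambda_j(v)=\{a_v^1,\dots,a_v^\ell\},\qquad v\notin V_0,
\]
such that $a_v^t$ and $a_w^t$ are compatible for all adjacent $v,w\notin V_0$.

Put $x^t(v)=a_v^t(v)$ for $v\notin V_0$, and $x^t(v)=0$ on $V_0$. Let $V'$ be the $r$-neighbourhood of $V_0$, so $|V'|=O(\gamma m)$. Suppose that $v\notin V'$ and $w\in B(v,r)$. A shortest path from $v$ to $w$ avoids $V_0$, and $w\in B(u,j)$ for each of its vertices $u$. Compatibility along the path gives $a_v^t(w)=a_w^t(w)=x^t(w)$. So $x^t$ agrees with $a_v^t$ on $B(v,r)$. Since $a_v^t$ is the restriction of a member of $\mathcal C$, the string $x^t$ does not violate $v$. Finally, if $(v,a)\in S$, then $a|_{B(v,j)}$ is one of the $a_v^t$.
\end{proof}

\begin{proof}[Proof of Proposition~\textup{\ref{pr:code}}]
By Lemma~\ref{le:gap}, distinct members of $\mathcal C$ differ at no fewer than $m/64$ vertices. Among the strings violating at most $K\gamma m$ vertices, choose a maximal set $\mathcal N\supseteq\mathcal C$ with this separation property. For $x\in\mathcal N$ put
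\[
y_x=\{(v,x|_{B(v,r)})\mid v\in V\}.
\]
By the choice of $r$, these sets are distinct and form an $(m,M,\eta)$-code $\Y$. For $x\in\mathcal C$ the set $\{(v,x|_{B(v,2R)})\mid v\in V\}$ has the properties required in (i).

Let $|\sigma(S)|\le Lm$ and apply Lemma~\ref{le:lists}. By maximality, each $x^t$ differs from some member of $\mathcal N$ at fewer than $m/64$ vertices. By Lemma~\ref{le:gap}, applied to the difference, they differ at no more than $32K\gamma m$ vertices. Hence the corresponding words contain every point $(v,a)\in\tau(S)$, except for those belonging to $O(\gamma m)$ vertices $v$. The set $X$ has $O(1)$ points over each vertex, so only $O(\gamma m)$ points of $\tau(S)$ remain uncovered. We fix $\gamma$ so small that this number is at most $\eta m$, which proves (ii).

Now $R$ is a constant. Hence $|\Omega|/m$ and $|\sigma(\omega)|$ are bounded independently of $m$.
\end{proof}

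\section{From set functions to the unit cube}\label{se:ext}

We combine the two constructions.

\begin{proposition}\label{pr:set}
For $k\ge2$ and $0<\varepsilon<1/2$ there is $c>0$ such that, for all large $n$, some family $\mathcal S$ of at least $2^{cn}$ subsets of $[n]$ has the following property. For every $\K\subseteq\mathcal S$ there is a $k$-positive function $f_\K\colon2^{[n]}\to\II$ such that
\begin{itemize}
\item[\textup{(i)}] $f_\K(\emptyset)=1$ and $0<f_\K(\{i\})<1$ for all $i\in[n]$;
\item[\textup{(ii)}] $f_\K\le\varepsilon$ on $\K$, and $f_\K\ge1-\varepsilon$ on $\mathcal S\setminus\K$;
\item[\textup{(iii)}] if $|S_0|\le cn$, the restriction of $f_\K$ to the subsets of $S_0$ does not depend on $\K$ and is $j$-positive for every $j$.
\end{itemize}
\end{proposition}

\begin{proof}
Choose an integer $L\ge3$ such that the function
\[
\psi(t)=\max\Bigl\{1-\frac t{L-1},\,0\Bigr\}^{k+1}
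\]
satisfies $\psi(1)\ge1-\varepsilon/2$. Take $\eta$ from Proposition~\ref{pr:F} for the parameters $k$, $M=2L$ and $\varepsilon/2$, and apply Proposition~\ref{pr:code}. For large $n$, let $m$ be the largest available integer with $bm\le n$. Then $m$ is at least a fixed positive multiple of $n$, and we may assume that $\Omega\subseteq[n]$ and $m\ge\max\{2k/\eta,kb\}$.

Let $\mathcal S$ consist of the sets $S_y$. Identify $\K$ with the corresponding family of words, let $F$ be given by Proposition~\ref{pr:F}, and define for $S\subseteq\Omega$
\begin{equation}\label{eq:f}
f_\K(S)=
\begin{cases}
\psi(|\sigma(S)|/m)\,F(\tau(S))&\text{if }|\sigma(S)|\le Lm,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Since $(-1)^j\psi^{(j)}\ge0$ for $j\le k$, the set function $Z\mapsto\psi(|Z|/m)$ is $k$-positive. By Lemma~\ref{le:closure}, $f_\K$ is $k$-positive on $\{S\mid|\sigma(S)|\le Lm\}$.

Now let $|T|\le k$. If $|\sigma(S)|<(L-1)m$, then $|\sigma(S\cup T)|\le Lm$, and so $D_Tf_\K(S)\ge0$. Otherwise $f_\K$ vanishes on all supersets of $S$. Hence $f_\K$ is $k$-positive on $2^\Omega$. We extend it to a $k$-positive function on $2^{[n]}$ by $f_\K(S)=2^{-|S\setminus\Omega|}f_\K(S\cap\Omega)$.

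Properties (i) and (ii) follow from Proposition~\ref{pr:F} and the identity $f_\K(S_y)=\psi(1)F(y)$. If $|S_0|\le m\min\{\eta,1/b\}$, then on the subsets of $S_0\cap\Omega$ formula \eqref{eq:f} reads
\[
\Bigl(1-\frac{|\sigma(S)|}{(L-1)m}\Bigr)^{k+1}\Bigl(1-\frac\varepsilon2+\frac\varepsilon2\,\theta^{|\tau(S)|}\Bigr).
\]
This does not depend on $\K$, and it is $j$-positive for all $j$ by Lemma~\ref{le:closure}. Thus (iii) and $|\mathcal S|\ge2^{cn}$ hold for a sufficiently small $c$.
\end{proof}

Let $f$ be $k$-positive on $2^{[n]}$, with $f(\emptyset)=1$ and $p_i=f(\{i\})\in\left]0,1\right[$. Denote by $\x^S$ the point with coordinates $p_i$ for $i\in S$ and $1$ for $i\notin S$. On the mesh $\prod_i\{0,p_i,1\}$ put $Q^f(\x^S)=f(S)$, and put $Q^f=0$ at the points with a zero coordinate. Extend $Q^f$ multilinearly to each cell of the mesh.

\begin{proposition}\label{pr:ext}
If $2\le k\le n$, then $Q^f\in\Q_{n,k}$.
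\end{proposition}

\begin{proof}
Let $j\le k$ and consider a $j$-box whose nondegenerate sides join consecutive mesh values and whose other sides are mesh values. Its volume is either zero or $D_Tf(S)$, where $T$ indexes the sides $[p_i,1]$ and $S$ indexes the sides $[0,p_i]$ and $\{p_i\}$. By multilinearity, the volume of any $j$-box is a nonnegative combination of such volumes. So $Q^f$ is $j$-increasing for all $j\le k$.

Each univariate marginal interpolates linearly between $(0,0)$, $(p_i,p_i)$ and $(1,1)$, so it is uniform. Since $Q^f$ is $2$-increasing, its increments in one variable are largest when all other variables equal $1$. This gives the Lipschitz property.
\end{proof}

\section{Short descriptions on a finite mesh}\label{se:upper}

We turn to the upper bound. Let $\D$ be a product of $n$ subsets of $\II$, each containing $0$ and $1$ and having at most $q$ elements. A class of functions can be \emph{described within $\varepsilon$ by $N$ bits} if there are at most $2^N$ functions such that every member of the class is within uniform distance $\varepsilon$ of one of them. In this section $0<\varepsilon<1$, and the constants in $O(\cdot)$ depend only on $\varepsilon$.

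The first lemma adapts Gnewuch's coordinatewise construction of brackets for boxes \cite{Gne08} to supermodular functions.

\begin{lemma}\label{le:super}
The $\II$-valued functions that are $1$-increasing and $2$-increasing on such a mesh in dimension $d$ can be described within $2\varepsilon$ by $2^{O(d)}\log q$ bits.
\end{lemma}

\begin{proof}
Let $g$ be such a function and $\x$ a mesh point. We choose $z_1,\dots,z_d$ successively. Put
\[
g_i(t)=g(z_1,\dots,z_{i-1},t,1,\dots,1),\qquad
a_i=\bigl\lfloor(d/\varepsilon)\bigl(g_i(1)-g_i(x_i)\bigr)\bigr\rfloor,
\]
and let $z_i$ be the largest mesh value with $g_i(1)-g_i(z_i)\ge a_i\varepsilon/d$. Then $z_i\ge x_i$ and $g_i(z_i)-g_i(x_i)\le\varepsilon/d$. As $g$ is $2$-increasing, lowering the coordinates of $\z$ one at a time gives
\[
g(\z)-g(\x)\le\sum_i\bigl(g_i(z_i)-g_i(x_i)\bigr)\le\varepsilon.
\]
Moreover, $\sum_ia_i\varepsilon/d\le g(\1)-g(\z)\le1$. For fixed $g$, the point $\z$ is determined by $(a_1,\dots,a_d)$. Hence at most $\binom{d+\lfloor d/\varepsilon\rfloor}{d}=2^{O(d)}$ points $\z$ occur.

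Record these points together with the values of $g$, rounded up to multiples of $\varepsilon$. The least value recorded at a point above $\x$ lies between $g(\x)$ and $g(\x)+2\varepsilon$.
\end{proof}

The higher differences allow us to reduce the dimension from $n$ to $O(n/k)$. The conditioning on independent points used below is related to the protocol of Babai, Frankl and Simon for set disjointness \cite{BFS86}.

\begin{proposition}\label{pr:sketch}
For $2\le k\le n$, the restrictions to $\D$ of the $k$-increasing standardized functions can be described within $4\varepsilon$ by $n^2(\log q)^2\,2^{O((n/k)\log k)}$ bits.
\end{proposition}

\begin{proof}
Let $C$ be such a function. Put $t=k-2$ and $d=\min\{n,\lceil n/(\varepsilon(t+1))\rceil\}$. Given $\ba^1,\dots,\ba^t\in\D$ and $I\subseteq[t]$, let $\ba^I=\bigwedge_{l\in I}\ba^l$, with $\ba^\emptyset=\1$, and define
\[
C_I(\x)=\Bigl(\prod_{l\in[t]\setminus I}\nabla_{\ba^l}\Bigr)C(\x\wedge\ba^I),\qquad
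N_I(\x)=\{i\in[n]\mid x_i<a_i^I\}.
\]
Then $\sum_IC_I=C$. By Lemma~\ref{le:choquet}, each $C_I$ is nonnegative, $1$-increasing and $2$-increasing. Let $e(\x)$ be the sum of $C_I(\x)$ over all $I$ with $|N_I(\x)|>d$.

We claim that $\EE\,e(\ba^0)\le\varepsilon$ whenever $\ba^0,\dots,\ba^t$ are independent and identically distributed in $\D$. For $J\subseteq\{0,\dots,t\}$ put
\[
p_J=\Bigl(\prod_{l\in\{0,\dots,t\}\setminus J}\nabla_{\ba^l}\Bigr)C\Bigl(\bigwedge_{l\in J}\ba^l\Bigr).
\]
These numbers are nonnegative and have sum $1$, and $C_I(\ba^0)=p_{I\cup\{0\}}$. For $l\in J$ let $n_{J,l}$ be the number of coordinates in which $\ba^l$ is strictly smaller than the meet of the other points indexed by $J$. Then $\sum_{l\in J}n_{J,l}\le n$. By symmetry,
\[
\EE\sum_IC_I(\ba^0)\,|N_I(\ba^0)|=\frac1{t+1}\,\EE\sum_Jp_J\sum_{l\in J}n_{J,l}\le\frac n{t+1}.
\]
This proves the claim if $d<n$. If $d=n$, then $e=0$.

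By the minimax theorem, there is a distribution of $(\ba^1,\dots,\ba^t)$ for which $\EE\,e(\x)\le\varepsilon$ at \emph{every} $\x\in\D$. Draw the tuple from this distribution, and then choose $I$ with probability $C_I(\1)$. Put $g(\x)=C_I(\x)/C_I(\1)$ if $|N_I(\x)|\le d$, and $g(\x)=0$ otherwise. Then $0\le g\le1$ and $|\EE g-C|\le\varepsilon$ on $\D$. By Hoeffding's inequality and a union bound over $\D$, some average of $O(n\log q)$ realizations of $g$ is within $2\varepsilon$ of $C$.

It remains to describe one realization within $2\varepsilon$. We record $\ba^I$, which determines the sets $N_I(\x)$. For each of the $\binom nd$ margins of $C_I/C_I(\1)$ of dimension $d$, we record the description from Lemma~\ref{le:super}. This suffices, because $C_I(\x)$ does not change when coordinates outside $N_I(\x)$ are replaced by $1$. Finally, $n/k\le d=O(n/k)$, so
\[
\binom nd\,2^{O(d)}\le(3k)^d\,2^{O(d)}=2^{O((n/k)\log k)}.\qedhere
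\]
\end{proof}

\section{Proofs of the main theorems}\label{se:proofs}

\begin{proof}[Proof of Theorem~\textup{\ref{th:lower}}]
Take $\mathcal S$ and the functions $f_\K$ from Proposition~\ref{pr:set}. For large $n$, the numbers $p_i=f_\K(\{i\})$ do not depend on $\K$. Put $E=\{\x^S\mid S\in\mathcal S\}$ and $Q_\K=Q^{f_\K}\in\Q_{n,k}$.

We claim that every $v\colon E\to[\varepsilon,1-\varepsilon]$ is a convex combination of the restrictions $Q_\K|_E$. Otherwise there are real numbers $u_S$ such that
\[
\sum_{S\in\mathcal S}u_S\,v(\x^S)>\sum_{S\in\mathcal S}u_S\,f_\K(S)\qquad\text{for all }\K.
\]
By Proposition~\ref{pr:set}(ii), this fails for $\K=\{S\mid u_S<0\}$. Since $\Q_{n,k}$ is convex, (i) follows, with $Q_v$ a convex combination of the $Q_\K$.

The margin of $Q_\K$ on a set $S_0$ of coordinates is the multilinear extension associated with the restriction of $f_\K$ to the subsets of $S_0$. If $|S_0|\le cn$, it is a copula independent of $\K$, by Propositions~\ref{pr:set}(iii) and~\ref{pr:ext}. This proves (ii).
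\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:upper}}]
For the entropy, apply Proposition~\ref{pr:sketch} with $\varepsilon/5$ to the uniform mesh with $q=\lceil5n/\varepsilon\rceil+1$. By the Lipschitz property, rounding a point to this mesh changes the value of a quasi-copula by at most $\varepsilon/5$.

Now let $E$ be a $(k,\varepsilon)$-free set with $N\ge1$ points. It is contained in a mesh with $q=N+2$. Choosing endpoints of the intervals gives $2^N$ functions whose restrictions to $E$ are at mutual distance at least $\varepsilon$. Their descriptions within $\varepsilon/3$ are distinct, so
\[
N\le n^2\bigl(\log(N+2)\bigr)^2\,2^{O((n/k)\log k)}.
\]
Since $(\log(N+2))^2=O(\sqrt N)$, the required bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:dichotomy}}]
Theorem~\ref{th:upper} shows that (i) implies (ii) and (iii), and that both quantities are always at most $2^{O(n)}$.

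Choose $\varepsilon'>0$ with $1-2\varepsilon'>2\varepsilon$. For fixed $k$, let $E$ be given by Theorem~\ref{th:lower} with the parameter $\varepsilon'$. Then $E$ is $(k,\varepsilon)$-free. Furthermore, no ball of radius $\varepsilon$ contains two of the $2^{|E|}$ functions $Q_v$ with $v\colon E\to\{\varepsilon',1-\varepsilon'\}$. So both quantities are at least $|E|\ge2^{cn}$ for large $n$.

A bounded sequence $(k_n)$ takes finitely many values, which gives the last assertion. If (i) fails, $(k_n)$ has a constant subsequence, and hence (ii) and (iii) fail as well.
\end{proof}

\section{Coherence results and capacities}\label{se:coh}

In the language of \cite{KKMOSS}, Theorem~\ref{th:lower} takes the following form.

\begin{theorem}\label{th:coherence}
Fix $k\ge2$ and $0<\varepsilon<1/2$, let $n$ be large, and let $c$ and $E$ be as in Theorem~\textup{\ref{th:lower}}. For all $a,b\colon E\to[\varepsilon,1-\varepsilon]$ with $a\le b$ there is a $k$-coherent pair $(A,B)$ of quasi-copulas such that
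\begin{itemize}
\item[\textup{(i)}] $A=a$ and $B=b$ on $E$;
\item[\textup{(ii)}] the margins of $A$ and $B$ of dimension at most $cn$ coincide, are copulas, and do not depend on $a$ or $b$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $A=\min\{Q_a,Q_b\}$ and $B=\max\{Q_a,Q_b\}$. These are quasi-copulas satisfying (i) and (ii). The $k$-increasing functions $Q_a$ and $Q_b$ lie between them, and at every point each bound is attained by one of the two.
\end{proof}

In particular, suppose that these margins are known, together with precise values in $[\varepsilon,1-\varepsilon]$ at all points of $E$ but one. Then $k$-avoidance of sure loss still excludes no value in $[\varepsilon,1-\varepsilon]$ at the remaining point.

A set function $h\colon2^{[n]}\to\II$ with $h(\emptyset)=0$ is \emph{alternating of order $k$} if $1-h$ is $k$-positive. For $k=2$ these are the monotone submodular functions. For $k=n$ they are the coverage functions, which have descriptions of polynomial size up to any fixed factor greater than one \cite{BDFKNR}.

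\begin{theorem}\label{th:capacity}
Fix $k\ge2$ and $\Theta\ge1$. There is $c>0$ such that the following holds for all large $n$. If a family of set functions contains, for every $h\colon2^{[n]}\to\II$ alternating of order $k$, some $g$ with $h/\Theta\le g\le\Theta h$, then it has at least $2^{2^{cn}}$ members.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:set} with $\Theta^2\varepsilon<1-\varepsilon$. For two distinct families $\K$, there is a set on which one of the functions $1-f_\K$ is at most $\varepsilon$ and the other is at least $1-\varepsilon$. No $g$ can serve for both.
\end{proof}

\section*{Concluding remarks}

At a fixed precision below $1/2$, the $k$-increasing quasi-copulas with $k\ge2$ have subexponential descriptions exactly when $k$ tends to infinity with the dimension. Theorem~\ref{th:upper} also shows that polynomial descriptions exist as soon as $k$ is at least a fixed fraction of $n$.

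Two quantitative questions remain open. The constant $c(k,\varepsilon)$ produced by our construction is extremely small, while the upper bound only forces it to be $O((\log k)/k)$; we do not know its true order. We also do not know how fast $k$ must grow for the entropy to become polynomial in $n$.

\end{document}
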